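# The Value of Personalized Timing in Grade Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** An early warning system for a course must decide when to commit to a prediction. The algorithm of Meier, Xu, Atan and van der Schaar makes this decision separately for each student. We ask how much that freedom is worth, compared with predicting the whole class on one well-chosen date. We answer for all log-concave score distributions, with bounds that do not depend on the number of assessments.

For predicting the overall score, personalized timing is never worth more than a constant. We find the exact worst-case trade-off between the share of students predicted and their error, and show that no rule can save more than half of the combined cost of delay and error. For pass/fail prediction the opposite holds. Once the error rate is small, deferring the least certain students removes errors exponentially fast, and we find the sharp rate. The optimal cost is then determined, up to a logarithm, by the errors of common-date prediction.

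## I. Introduction

A grade prediction is most useful early in a course and most accurate late in it. Meier et al. [1] resolve this conflict student by student. After each assessment their algorithm computes a confidence, and it predicts once the confidence passes a threshold. They argue that some students become predictable much sooner than others, and they apply the idea both to regression and to classification.

It is natural to ask how unequal students can be in this respect. If the scores are jointly Gaussian, all students have the same conditional error for the overall score, so personalized timing gains nothing. If the distribution is arbitrary, the gain can be unlimited. Between these cases lie the log-concave distributions. They include Gaussian scores truncated to $[0,1]^K$, and linear factor models whose abilities and noise terms are uniform, logistic or exponential. Here students do differ in predictability, and a long course gives a rule many chances to exploit the differences.

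We make four contributions.

1. We determine the smallest error with which a given share of a log-concave class can be predicted by a given date, relative to predicting everyone on that date (Theorem 1).
2. We show that in regression, for every delay cost, some common date is within a factor of $2$ of every personalized rule. The factor cannot be lowered to $1.59$ (Theorem 2).
3. We prove that in classification the error decays exponentially in the share deferred, at an asymptotically sharp rate (Theorem 3).
4. We show that in classification a single confidence threshold with a deadline is optimal up to a logarithmic factor (Theorem 4).

Section II reviews earlier work. Section III gives the model and the results, and Section IV gives the examples that show sharpness. Section V concludes. Proofs of the general bounds are in the Appendix.

## II. Related Work

Deferring a prediction once is known as the reject option. Chow [2] showed that the optimal classifier thresholds the posterior probability. In regression with squared loss, the optimal rule thresholds the conditional variance [3], [4]. These works identify or estimate the best rule for a given distribution. We bound what that rule achieves over a whole class of distributions.

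The gain from adaptive observation is studied in information-based complexity. For Gaussian priors, neither choosing measurements adaptively nor varying their number helps substantially [5], [6]. Krieg, Novak and Ullrich [7], [8] study the adaptive choice of a given number of measurements on convex sets, where the gain can grow polynomially with that number. In our problem the measurements are fixed and only their number is personalized. Stopping early when the data happen to bracket the unknown tightly, as in Examples 1 and 2, goes back to Wald's sequential estimation of the center of a uniform distribution [9].

The closest mathematical work is in convex geometry. For the uniform distribution on a convex body, the conditional error is proportional to a chord length. This is a concave function, so Berwald's inequality [10] controls its spread. We borrow the device of integrating the overlap of a set or function with its translate from Gardner and Zhang [11] and from the log-concave extension in [12]. For a general log-concave density, the conditional error need not be concave and the conditional laws can be skewed. We keep the sharp constant by overlapping the two *tail integrals* in place of the densities. To our knowledge, Theorems 1–4 are new. Table I summarizes the comparison.

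**Table I. Comparison with related work**

| | Population | What is personalized | Statement about the gain |
|---|---|---|---|
| [1] | Course data | Time | Empirical |
| [2]–[4] | Arbitrary | One deferral | Optimal rule and its estimation |
| [5], [6] | Gaussian | Measurements, time | Essentially no gain |
| [7], [8] | Convex sets | Measurements | Polynomial bounds |
| This paper | Log-concave | Time | Dimension-free bounds |

## III. Formalism and Analysis

### A. Definitions and System Description

A student has real scores $a_1,\dots,a_K$, with $K\ge2$. The overall score is $z=\sum_k w_ka_k$, with weights $w_k>0$. At time $k$ the instructor knows $\mathbf x_k=(a_1,\dots,a_k)$. We call the class *log-concave* if $(a_1,\dots,a_K)$ has a log-concave density. This is equivalent to $(\mathbf x_{K-1},z)$ having one.

Let $\omega$ collect all training data and coin flips, and assume it is independent of the student. Put $\mathcal F_k=\sigma(\mathbf x_k,\omega)$. A *rule* consists of a stopping time $\tau\in\{1,\dots,K\}$ and an $\mathcal F_\tau$-measurable prediction. For independent students, this covers the algorithms of [1] with any amount of past data.

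In regression, define
$$\varepsilon_k=\min_t\mathbb E\big[|z-t|\,\big|\,\mathbf x_k\big],\qquad E_k=\mathbb E\,\varepsilon_k .$$
Thus $E_k$ is the smallest mean absolute error when everyone is predicted at time $k$.

In classification, the label is $b=\mathbf 1\{z<z_{th}\}$. Define
$$m_k=1-\max_jP[b=j\mid\mathbf x_k],\qquad \alpha_k=\mathbb E\,m_k,\qquad \rho=\min_jP[b=j].$$
We assume $\rho>0$. Note that $E_K=\alpha_K=0$. We write $\mathbb E[X;A]$ for $\mathbb E[X\mathbf 1_A]$.

### B. Problem Formulation

We measure the value of timing in two ways. The first follows [1, Sec. III-E]: a share $p$ of the class must be predicted by time $k$, and we ask how small the error on that share can be.

The second charges a delay cost $d_k$ for predicting at time $k$, where $0\le d_1\le\dots\le d_K$. In regression we compare
$$V^{com}=\min_k\,(d_k+E_k)\qquad\text{with}\qquad V^{pers}=\inf_{\text{rules}}\mathbb E\big[d_\tau+|z-\hat z|\big].$$
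In classification we replace $E_k$ by $\alpha_k$ and $|z-\hat z|$ by $\mathbf 1\{\hat b\ne b\}$.

Both quantities allow the optimal predictor, and drawing the date by lottery cannot beat $V^{com}$. Their ratio therefore isolates the effect of personalization. A comparison at equal *average* time does not isolate it, because a lottery between an early date and the final exam can already beat a date in between.

### C. Regression Setting

Let $\Gamma$ have density $ye^{-y}$ on $(0,\infty)$. For $p\in[0,1]$, choose $r\in[0,\infty]$ with $P[\Gamma\le r]=p$, and put
$$\phi(p)=\frac{\mathbb E[\Gamma;\Gamma\le r]}{\mathbb E\,\Gamma}. \tag{1}$$
Explicitly, $p=1-(1+r)e^{-r}$ and $\phi(p)=p-\tfrac12r^2e^{-r}$.

**Theorem 1.** *Consider a log-concave class, any rule, and a time $k<K$. If $p=P[\tau\le k]$, then*
$$\mathbb E\big[|z-\hat z|;\ \tau\le k\big]\ \ge\ \phi(p)\,E_k .$$
*For every $K$ and $p$, there are a log-concave class and a rule for which equality holds at all $k<K$.*

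The students predicted by time $k$ thus have average error at least $E_k\,\phi(p)/p$. Table II lists this factor. For instance, a rule that has predicted 85% of the class has at least 77% of the average error of predicting everyone on that date.

**Table II. Smallest relative error of the share predicted, rounded down**

| Share $p$ | 0.25 | 0.50 | 0.85 | 0.95 |
|---|---|---|---|---|
| $\phi(p)/p$ | 0.29 | 0.47 | 0.77 | 0.89 |

Gains at different dates could still add up over a long course. The next theorem shows that their total is bounded.

**Theorem 2.** *In regression, for every log-concave class and all delay costs,*
$$V^{pers}\le V^{com}\le2\,V^{pers}.$$
*The constant $2$ cannot be replaced by $1.59$.*

An instructor can therefore estimate the best possible cost from the curve $k\mapsto E_k$ alone.

### D. Classification Setting

In classification, log-concavity forces personalization to help.

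**Theorem 3.** *Consider a log-concave class and a time $k<K$ with $0<\alpha_k<\rho/2$. Let $p\in(0,1]$. Classify at time $k$ the share $p$ of students with the smallest $m_k$, breaking ties at random, and classify the others at time $K$. Then*
$$P[\hat b\ne b]\ \le\ \alpha_k\left(1+\frac{1-p}{\rho-2\alpha_k}\right)^{-(\rho-2\alpha_k)/(2\alpha_k)}. \tag{2}$$
*If $1-p=2\lambda\alpha_k$ with $\lambda$ fixed and $\alpha_k/\rho\to0$, the bound is $(1+o(1))\,\alpha_ke^{-\lambda}$. There are log-concave classes in which no rule that classifies a share $p$ by time $k$ does asymptotically better.*

For example, take a balanced class with error rate 5%. Deferring a fifth of the students leaves fewer than 1% of the class misclassified. In regression, deferring a fifth always leaves more than 57% of the total error.

For the whole course, let $d_1=0$ and define
$$W=\min_{1\le j\le K}\Big\{\alpha_j+\sum_{k<j}(d_{k+1}-d_k)\,\alpha_k\Big\}. \tag{3}$$
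This is $V^{com}$ with each increment of delay multiplied by the current error rate. Note that $W\le\alpha_1\le\frac12$.

**Theorem 4.** *In classification, for every log-concave class with $W>0$,*
$$\frac W2\ \le\ V^{pers}\ \le\ \left(3+\frac{2\ln(1/(2W))}{\rho\ln(1+1/\rho)}\right)W .$$
*The upper bound holds for the rule that predicts as soon as $1-m_k\ge1-W$, and at the latest at the minimizing time $j$ in (3). The logarithm cannot be removed.*

Suppose that waiting until time $k$ is free and that any later prediction costs $\alpha_k$. Then $V^{com}=\alpha_k$ and $W=\alpha_k^2$. For fixed $\rho$ and small $\alpha_k$, personalization therefore gains a factor of order at least $1/(\alpha_k\ln(1/\alpha_k))$ in *every* log-concave class.

### E. Heavier Tails and Letter Grades

**Proposition 1.**

*(a) Suppose the scores have a density $f$ for which $f^{-1/(\nu+K)}$ is convex, with $\nu>1$. This includes the multivariate Student distribution with $\nu$ degrees of freedom. Then Theorem 1 holds for such classes, including its equality statement, if $\Gamma$ in (1) has density proportional to $y(1+y/\nu)^{-\nu-2}$.*

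*(b) Suppose $z$ is divided into any finite number of intervals, and let $\rho>0$ be the smallest of their probabilities. If $0<W\le\frac12$, the bounds of Theorem 4 hold with the logarithmic term doubled.*

## IV. Examples

Each example specifies the law of $(\mathbf x_{K-1},z)$, which determines that of the scores.

### A. Regression

**Example 1 (equality in Theorem 1).** Let $L,R,a_2,\dots,a_{K-1}$ be independent standard exponentials. Set $a_1=L+R$ and $z=L$. For $k<K$, the law of $z$ given $\mathbf x_k$ is uniform on $[0,a_1]$. Hence $\varepsilon_k=a_1/4$, and $a_1$ is distributed as $\Gamma$. Predict $a_1/2$ at time 1 if $a_1\le r$, and otherwise wait until time $K$. This rule gives equality.

**Example 2 (the constant 1.59).** Let points arrive on $\mathbb R$ as a Poisson process with unit rate per unit of length and time. Let $\ell_t$ be the length of the gap containing the origin at time $t\ge1$. Then $t\ell_t$ is distributed as $\Gamma$.

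Put $t_j=1+j\delta$ for $0\le j\le n$. Batch 0 consists of the points present at time 1, and batch $j$ of those arriving in $(t_{j-1},t_j]$. Let $L_j$ and $R_j$ be the distances from the origin to the nearest points of batch $j$ on the left and right. These are independent exponentials. With $K=2n+2$, set
$$z=L_0,\quad a_1=L_0+R_0,\quad a_{2j}=z+R_j,\quad a_{2j+1}=z-L_j\qquad(1\le j\le n).$$
This class is log-concave.

The joint density of $(\mathbf x_{2j+1},z)$ does not depend on $z$ within its support. So $z$ is conditionally uniform on an interval, whose length is $\min_{i\le j}L_i+\min_{i\le j}R_i=\ell_{t_j}$. In particular $E_{2j+1}=1/(2t_j)$. Take
$$d_1=0,\qquad d_{2j}=d_{2j+1}=\tfrac12-\tfrac1{2t_j},\qquad d_K=\tfrac12 .$$
Then $V^{com}=\frac12$. Stopping at time $2j+1$ saves the fraction $1/t_j-\ell_{t_j}/2$ of this cost.

First stop in continuous time, at the first $t$ with $t\ell_t\le3/2$. Given the history of gap lengths, the origin is uniform in its gap. So $\ell_t$ jumps from $\ell$ into $du$ at rate $2u\,du/\ell$ for $0<u<\ell$. Define
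$$H(t,\ell)=\begin{cases}1/t-\ell/2,&t\ell\le3/2,\\[2pt] \frac9{58}\big(1/t+1/(t^2\ell)\big),&t\ell>3/2.\end{cases}$$
For $t\ell>3/2$, direct integration gives
$$\partial_tH+\frac2\ell\int_0^\ell uH(t,u)\,du-\ell H=\frac1{t^3\ell}\Big(\frac98-\frac9{58}\cdot\frac{29}4\Big)=0 .$$
This region can be left only by a jump, and in it $H=O(1/t)$. Hence the stopped process $H(t,\ell_t)$ is a bounded martingale, and the expected fraction saved is
$$\mathbb E\,H(1,\Gamma)=e^{-3/2}\Big(\frac98+\frac{63}{116}\Big)>0.372 .$$

When the rule stops, the inequality $t\ell_t\le3/2$ is almost surely strict and persists for a positive time. By bounded convergence, the same rule on the grid $(t_j)$ has this saving in the limit $\delta\to0$, $n\delta\to\infty$. Eventually $V^{com}/V^{pers}>1/0.628>1.59$.

### B. Classification

**Example 3 (sharpness in Theorems 3 and 4).** Let $K=2$ and $z_{th}=0$. Let $a_1$ be uniform on $[-T,T]$, and let $z-a_1$ be independent of $a_1$ with density $\frac12e^{-|u|}$. Then $\rho=\frac12$, $m_1=\frac12e^{-|a_1|}$ and $\alpha_1=(1-e^{-T})/(2T)$.

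The best rule that classifies a share $p$ at time 1 defers the smallest values of $|a_1|$. Its error is $(e^{-T(1-p)}-e^{-T})/(2T)$. For $1-p=2\lambda\alpha_1$ and $T\to\infty$, this is $(1+o(1))\alpha_1e^{-\lambda}$.

With $d_2=\alpha_1$ we have $W=\alpha_1^2$. For large $T$,
$$V^{pers}=\mathbb E\min(m_1,\alpha_1)\ge\frac{\alpha_1}T\ln\frac1{2\alpha_1}=(1+o(1))\,W\ln\frac1W .$$
In this same class $\varepsilon_1$ is constant, so personalized timing gains nothing in regression.

### C. Classes That Are Not Log-Concave

Without a shape assumption, both conclusions can be reversed. Let $K=2$ and $d_1=0$. Suppose $a_1$ determines $z$ for a share $1-\delta$ of the students and leaves $\varepsilon_1=1$ for the rest. With $d_2=\delta$, regression has $V^{com}/V^{pers}=1/\delta$.

Suppose instead that $a_1$ is a fair bit and that $b$ is $a_1$ flipped independently with probability $\alpha<\frac12$. Then $m_1\equiv\alpha$, and classification has $V^{pers}=V^{com}$.

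## V. Conclusion

In a log-concave class, the value of personalized timing depends on the task. For the overall score it is at most a factor of two, however long the course. A larger gain over the best common-date predictor shows that the class is not log-concave, as can happen when it mixes distinct groups of students. For pass/fail prediction at a small error rate, deferring a few students always removes most errors, and a confidence threshold of the kind proposed in [1] is nearly optimal.

The trade-off in Theorem 1 is exact, and that in Theorem 3 is asymptotically exact. We have not determined the best constant in Theorem 2, which lies between $1.59$ and $2$. The rules in Theorems 3 and 4 use the true posterior, and we have not studied the cost of estimating it from past years.

## Appendix

We first collect one known fact and three lemmas.

**Fact 1** (Prékopa [13]; Borell [14]; Brascamp and Lieb [15]). *Let $F\ge0$ on $\mathbb R^n\times\mathbb R^q$, and suppose $M(u)=\int F(u,v)\,dv$ is finite. If $F$ is log-concave, so is $M$. If $F^{-1/N}$ is convex with $N>q$, then $M^{-1/(N-q)}$ is convex.*

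Each of these two properties is also preserved by pointwise minima and by taking the supremum over one variable.

**Lemma 1.** *Let $\zeta$ have a finite mean, distribution function $F$, and a density $\varphi$ supported on an interval, with $\varphi^{-2}$ finite and convex in its interior. For $h\ge0$ put*
$$\gamma(h)=2\sup_s\min\{F(s),\,1-F(s+h)\}.$$
*Then $\gamma$ is convex, $\gamma(0)=1$, $\gamma(h)<1$ for $h>0$, and $\int_0^\infty\gamma=2\min_t\mathbb E|\zeta-t|$.*

*Proof.* Let $Q=F^{-1}$. The derivative $Q'=1/\varphi(Q)$ is locally Lipschitz, and $Q''=\frac12(\varphi^{-2})'(Q)$ almost everywhere. Thus $Q''$ is nondecreasing. For $u\in(0,1]$ let
$$D(u)=Q(1-u/2)-Q(u/2).$$
Then $D$ is strictly decreasing and $D(1)=0$. It is convex because $D''(u)=\frac14[Q''(1-u/2)-Q''(u/2)]\ge0$.

Some $s$ satisfies both $F(s)\ge u/2$ and $1-F(s+h)\ge u/2$ exactly when $h\le D(u)$. Hence $\gamma$ is the inverse of $D$, continued by zero if $D$ is bounded. This gives the first three claims. Finally,
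$$\int_0^\infty\gamma=\int_0^1D=2\Big(\int_{1/2}^1Q-\int_0^{1/2}Q\Big)=2\,\mathbb E|\zeta-Q(1/2)|,$$
and the median minimizes the mean absolute error. ∎

**Lemma 2.** *For a log-concave class, $k<K$ and $t\ge0$,*
$$\mathbb E(\varepsilon_k-t)_+\le\mathbb E\Big(\frac{E_k\,\Gamma}{\mathbb E\,\Gamma}-t\Big)_+ .$$
*The same inequality holds with $(t-\cdot)_+$ in place of $(\cdot-t)_+$.*

*Proof.* The two variables have equal means, so the second statement follows from the first, and the case $t=0$ is trivial.

*Step 1: a log-concave average.* Let $f(x,z)$ be the density of $(\mathbf x_k,z)$, and let $f(x)$ be its marginal. By Fact 1, $f(x,z)$ is log-concave, and so are
$$F_-(x,s)=\int_{-\infty}^sf(x,z)\,dz,\qquad F_+(x,s)=\int_s^\infty f(x,z)\,dz .$$
Hence
$$g(x,h)=2\sup_s\min\{F_-(x,s),\,F_+(x,s+h)\}$$
is log-concave in $(x,h)$. By Fact 1 again, $G(h)=\int g(x,h)\,dx$ is log-concave on $[0,\infty)$.

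The conditional law of $z$ given $x$ is log-concave, so Lemma 1 applies to it. Call the resulting function $\gamma_x$. Then $g(x,h)=f(x)\gamma_x(h)$. Consequently $G(0)=1$, $G(h)<1$ for $h>0$, and $2\int_0^\infty G=4E_k$.

*Step 2: a linear upper bound.* For $t>0$ define the linear functional
$$\Lambda_t(\gamma)=t\gamma(t)+2\int_t^\infty\gamma .$$
Convexity of $\gamma_x$ gives $2\int_0^t\gamma_x\le t+t\gamma_x(t)$. Since $4\varepsilon_k=2\int_0^\infty\gamma_x$ and $\Lambda_t(\gamma_x)\ge0$, we get $(4\varepsilon_k-t)_+\le\Lambda_t(\gamma_x)$. Taking expectations,
$$\mathbb E(4\varepsilon_k-t)_+\le\Lambda_t(G). \tag{4}$$

*Step 3: comparison.* Let $G_0(h)=e^{-h}$. The density of $\Gamma$ is $yG_0''(y)$, so integration by parts gives
$$\Lambda_t(G_0)=\mathbb E(\Gamma-t)_+,\qquad 2\int_0^\infty G_0=\mathbb E\,\Gamma .$$
Rescale the scores so that $4E_k=\mathbb E\,\Gamma$. By (4), it suffices to show $\Lambda_t(G)\le\Lambda_t(G_0)$.

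If $G(t)\le G_0(t)$, log-concavity and $G(0)=1$ give $G\le G_0$ on $[t,\infty)$, and we are done.

Otherwise $G(t)=G_0(y)$ for some $0<y<t$. Log-concavity then gives $G(h)\ge G_0(yh/t)$ on $[0,t]$. Therefore
$$\begin{aligned}\mathbb E\,\Gamma-\Lambda_t(G)&=2\int_0^tG-tG(t)\ \ge\ \frac ty\Big(2\int_0^yG_0-yG_0(y)\Big)\\&=\frac ty\,\mathbb E\min(\Gamma,y)\ \ge\ \mathbb E\min(\Gamma,t)=\mathbb E\,\Gamma-\Lambda_t(G_0).\qquad∎\end{aligned}$$

**Lemma 3.** *For a log-concave class, $k<K$ and $s\ge0$,*
$$\mathbb E\min(2e^sm_k,1)\le2\alpha_k+\rho\big(e^{2\alpha_ks/\rho}-1\big).$$

*Proof.* Let $\eta_j(x)=P[b=j\mid\mathbf x_k=x]$, and let $f(x)$ be the density of $\mathbf x_k$. Each product $\eta_jf$ is the integral of $f(x,z)$ over an interval of $z$, so it is log-concave. Hence $\min\{2e^s\eta_j(x)f(x),\,f(x)\}$ is log-concave in $(x,s)$. By Fact 1,
$$U_j(s)=\mathbb E\min(2e^s\eta_j,1)$$
is log-concave in $s$. For $s\ge0$ the larger posterior contributes 1, so
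$$\sum_jU_j(s)=1+\mathbb E\min(2e^sm_k,1),\qquad\sum_jU_j(0)=1+2\alpha_k . \tag{5}$$

We have $U_j(0)\ge\mathbb E\,\eta_j\ge\rho$. The right derivative of $U_j$ at $0$ is $u_j=\mathbb E[2\eta_j;\eta_j<\frac12]$, and $\sum_ju_j\le2\alpha_k$. Concavity of $\ln U_j$ gives
$$U_j(s)-U_j(0)\le U_j(0)\big(e^{su_j/U_j(0)}-1\big)\le\rho\big(e^{su_j/\rho}-1\big).$$
The last step holds because $v\mapsto v(e^{y/v}-1)$ is nonincreasing for $y\ge0$. Sum over $j$, use that $e^y-1$ is superadditive on $[0,\infty)$, and apply (5). ∎

**Proof of Theorem 1.** On $\{\tau\le k\}$ the prediction is $\mathcal F_k$-measurable. Hence
$$\mathbb E\big[|z-\hat z|;\tau\le k\big]\ge\mathbb E[\varepsilon_k;\tau\le k].$$
This settles $p\in\{0,1\}$. Otherwise let $Y=E_k\Gamma/\mathbb E\,\Gamma$, and choose $t$ with $P[Y\le t]=p$. By Lemma 2,
$$\mathbb E[\varepsilon_k;\tau>k]\le t(1-p)+\mathbb E(Y-t)_+=\mathbb E[Y;Y>t]=(1-\phi(p))E_k .$$
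Subtracting from $E_k$ gives the bound. Example 1 gives equality. ∎

**Proof of Theorem 2.** The first inequality is immediate. For the second we may assume $V^{com}>0$, and rescale scores and costs so that $V^{com}=5$. Fix a rule and put $v=5-d_\tau\le5$. The cost of the rule is at least $5-\mathbb E[v-\varepsilon_\tau]$. We show that $\mathbb E[v-\varepsilon_\tau]<5/2$.

*Step 1: a bound for each date.* Let $J(s)=s-\frac12s^2(1-e^{-2/s})$. Then
$$J'(s)=1-s+(1+s)e^{-2/s}=\mathbb E(1-s\Gamma/2)_+ .$$
We claim that for all $\theta,t>0$,
$$\mathbb E\big[(\theta-\varepsilon_\tau)_+;\ v>t\big]\le\theta J'(t/\theta). \tag{6}$$
Let $k$ be the last time with $d_k<5-t$. If there is none, the left side is zero. Otherwise $\{v>t\}=\{\tau\le k\}$ and $E_k\ge5-d_k>t$. In particular $k<K$.

A prediction available at time $j$ is still available at time $j+1$, so $(\varepsilon_j)$ is a supermartingale. Hence $(\theta-\varepsilon_j)_+$ is a nonnegative submartingale. By optional stopping and Lemma 2, the left side of (6) is at most
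$$\mathbb E(\theta-\varepsilon_k)_+\le\mathbb E(\theta-E_k\Gamma/2)_+\le\mathbb E(\theta-t\Gamma/2)_+=\theta J'(t/\theta).$$

*Step 2: combining the dates.* For all $v\le5$ and $\varepsilon\ge0$,
$$v-\varepsilon\le1+(1-\varepsilon)_+\int_1^2\mathbf 1\{v>t\}\,dt+\frac{(4-\varepsilon)_+}3\int_2^5\mathbf 1\{v>t\}\,dt .$$
This is clear for $v\le1$, at $v=2$ and at $v=5$. It holds in between because both sides are affine in $v$ on $[1,2]$ and on $[2,5]$. Take $\varepsilon=\varepsilon_\tau$, take expectations and apply (6):
$$\mathbb E[v-\varepsilon_\tau]\le1+\big(J(2)-J(1)\big)+\frac{16}3\big(J(\tfrac54)-J(\tfrac12)\big).$$
Here $J(2)-J(1)<0.1681$ and $J(\frac54)-J(\frac12)<0.2492$, so the right side is below $2.498$. Example 2 proves the last claim of the theorem. ∎

**Proof of Theorem 3.** Write $\alpha=\alpha_k$. Choose $\beta\in[0,\frac12]$ with $P[m_k>\beta]\le1-p\le P[m_k\ge\beta]$. The error of the rule equals
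$$\mathbb E\min(m_k,\beta)-\beta(1-p).$$
This is zero if $\beta=0$. Otherwise write $\beta=\frac12e^{-s}$, $N=\rho/(2\alpha)>1$ and $y=e^{s/N}$. By Lemma 3 the error is at most
$$\tfrac12y^{-N}\big[\rho y-(\rho-2\alpha+1-p)\big].$$
Over $y>0$, this expression is largest at $y=1+(1-p)/(\rho-2\alpha)$, where it equals $\alpha y^{1-N}$. This is (2).

For $1-p=2\lambda\alpha$, the bound reads $\alpha\big(1+\frac\lambda{N-1}\big)^{-(N-1)}$, and $N\to\infty$ gives the stated limit. Example 3 shows sharpness. ∎

**Proof of Theorem 4.** Since $d_1=0$, every rule has $\mathbb E\,d_\tau=\sum_{k<K}(d_{k+1}-d_k)P[\tau>k]$.

*Lower bound.* Let a rule have error probability $\beta$. At time $k$, use its prediction if it has stopped and guess otherwise. This shows $\alpha_k\le\beta+P[\tau>k]$. Let $j$ be the first time with $\alpha_j\le2\beta$, which exists because $\alpha_K=0$. Then $\beta\ge\alpha_j/2$, and $P[\tau>k]\ge\alpha_k/2$ for all $k<j$. So the cost is at least $W/2$.

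*Upper bound.* The stated rule has $m_\tau\le W+m_j$, so its error is at most $W+\alpha_j$. Put $s=\ln(1/(2W))\ge0$. By convexity,
$$\min\{1,\rho(e^y-1)\}\le\frac y{\ln(1+1/\rho)}\qquad(y\ge0).$$
Together with Lemma 3, this gives, for $k<j$,
$$P[\tau>k]\le P[m_k>W]\le\alpha_k\Big(2+\frac{2s}{\rho\ln(1+1/\rho)}\Big).$$
Multiply by $d_{k+1}-d_k$, sum over $k<j$, add the error, and use (3). Example 3 shows that the logarithm is needed. ∎

**Proof of Proposition 1.** (a) Repeat the proof of Lemma 2 with the second part of Fact 1. The functions $f(x,z)^{-1/(\nu+k+1)}$, $F_\pm^{-1/(\nu+k)}$, $g^{-1/(\nu+k)}$ and $G^{-1/\nu}$ are convex. The first of these implies that $f(x,\cdot)^{-2}$ is convex, and $\nu>1$ makes the means finite. So Lemma 1 applies.

Take $G_0(h)=(1+h/\nu)^{-\nu}$. The new $\Gamma$ again has density $yG_0''(y)$. Since $G_0^{-1/\nu}$ is affine, both comparisons in Step 3 follow from the convexity of $G^{-1/\nu}$. The proof of Theorem 1 is then unchanged.

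For equality, give the variables of Example 1 a joint density proportional to $\big(1+(L+R+a_2+\dots+a_{K-1})/\nu\big)^{-\nu-K}$ on the positive orthant. Then $z$ is still conditionally uniform on $[0,a_1]$, and $a_1$ is distributed as the new $\Gamma$.

(b) Each $U_j$ in Lemma 3 is still log-concave, and $\sum_jU_j(0)\le1+2\alpha_k$. Moreover,
$$\sum_j\min(2e^s\eta_j,1)\ge1+\min(2e^sm_k,1).$$
Indeed, if the largest term equals 1, this follows from the subadditivity of $\min(\cdot,1)$. Otherwise the sum equals $2e^s\ge2$.

Finally, $\sum_j2\eta_j\mathbf 1\{\eta_j<\frac12\}$ is at most $2m_k$ when $m_k\le\frac12$, and equals $2\le4m_k$ otherwise. Hence $\sum_ju_j\le4\alpha_k$, and Lemma 3 holds with $4\alpha_k$ in the exponent. The proof of Theorem 4 then applies with this one change. ∎
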